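\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\isom}{\simeq}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\cok}{cok}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Cokernels of random $r$-regular graphs at the primes dividing $2r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

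\begin{abstract}
Fix $r\ge3$ and a finite set $P$ of primes. Nguyen and Wood found the limiting
distribution of the $P$-part of the Smith group for two models of random
$r$-regular graphs, provided that no prime in $P$ divides $r$ (directed case)
or $2r$ (undirected case). We give explicit asymptotic distributions for every
finite $P$, both in their models and for uniform simple graphs and digraphs.
A single limit exists exactly when no prime in $P$ divides $r$. If $r$ is even
and $P$ contains its prime divisors, the uniform $r$-regular graph has exactly
one subsequential limiting distribution for each divisor of $2r$.
\end{abstract}

\maketitle

\section{Introduction}

The cokernel of a large random integer matrix tends to follow, at any finite
set of primes, a distribution that depends only on the symmetry of the matrix.
Friedman and Washington \cite{FW} obtained the Cohen--Lenstra distribution for
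Haar random $p$-adic matrices, and Clancy, Kaplan, Leake, Payne and Wood
\cite{CKLPW} found its symmetric analog. Wood \cite{W17,W19} proved that both
are universal for matrices with independent entries.

Adjacency matrices of regular graphs are sparse and have dependent entries.
Fix $r\ge3$. Let $D_n$ be the sum of $r$ independent uniform permutation
matrices of size $n$, and for even $n$ let $C_n$ be the sum of the adjacency
matrices of $r$ independent uniform perfect matchings. M\'esz\'aros \cite{Me}
proved mixing theorems for these models and determined the distribution of
their sandpile groups. Nguyen and Wood \cite{NW} used his theorems to study the
Smith groups. They showed that $\cok D_n$ follows the Cohen--Lenstra
distribution at primes not dividing $r$, and that $\cok C_n$ follows its
symmetric analog at primes not dividing $2r$. The related question of
singularity over $\mathbb R$ is now well understood, through work of Huang
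\cite{Hu}, M\'esz\'aros \cite{Me} and Lei \cite{Lei}.

At primes dividing $r$, Nguyen and Wood computed the moments of $\cok D_n$,
saw that they can depend on $n$, and asked for a better understanding of the
underlying distributions \cite[Section 5]{NW}. They did not determine the
moments or the distribution of $\cok C_n$ at primes dividing $2r$. In this paper
we find all of these distributions, and so determine exactly how far their
theorems extend.

Let $P$ be a finite set of primes, let $r_P$ be the $P$-part of $r$, and write
$[x]$ for the image of $x\in\Q$ in $\T_P=\bigoplus_{p\in P}\Q_p/\Z_p$. For a
finite abelian $P$-group $V$, put
\[
\alpha_n(V)=\#\{(w,\chi)\in V\times\Hom(V,\T_P):
 w\text{ and }\chi\text{ have order }r_P,\ \chi(w)=[n/r]\}.
\]

\begin{theorem}\label{T:dir}
Fix $r\ge3$ and a finite set $P$ of primes. Let $A_n$ be $D_n$, or the
adjacency matrix of a uniform simple $r$-regular digraph on $n$ vertices. Then
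\[
\mu_n(V)=\frac{\alpha_n(V)}{|\Aut(V)|}\prod_{p\in P}\prod_{k\ge1}(1-p^{-k})
\]
is a probability distribution on finite abelian $P$-groups, and for each such
group $V$ we have $\P((\cok A_n)_P\isom V)=\mu_n(V)+o(1)$ as $n\to\infty$.
\end{theorem}

For undirected graphs the answer involves quadratic forms. A \emph{quadratic
form} on $V$ is a map $Q:V\to\T_P$ such that $Q(kx)=k^2Q(x)$ for $k\in\Z$ and
$\langle x,y\rangle=Q(x+y)-Q(x)-Q(y)$ is bilinear. It is \emph{nondegenerate}
if this pairing is perfect. Put $\beta_n(V)=0$ if $2\in P$ and
$\dim_{\F_2}V/2V\not\equiv n\pmod2$, and otherwise put
\[
\beta_n(V)=\#\{(Q,w): Q\text{ nondegenerate},\
 w\in V\text{ has order }r_P,\ Q(w)=[n/(2r)]\}.
\]

\begin{theorem}\label{T:sym}
Fix $r\ge3$ and a finite set $P$ of primes. Let $A_n$ be $C_n$, with $n$ even,
or the adjacency matrix of a uniform simple $r$-regular graph on $n$ vertices,
with $rn$ even. Then
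\[
\nu_n(V)=\frac{r_P\,\beta_n(V)}{|V||\Aut(V)|}
 \prod_{p\in P}\prod_{k\ge0}(1-p^{-2k-1})
\]
is a probability distribution on finite abelian $P$-groups, and for each such
group $V$ we have $\P((\cok A_n)_P\isom V)=\nu_n(V)+o(1)$ as $n\to\infty$.
\end{theorem}

For the primes allowed in \cite{NW}, these are the formulas of that paper. At
the other primes the Smith group retains information about $n$.

\begin{theorem}\label{T:sharp}
Fix $r\ge3$ and a finite set $P$ of primes. Then $\mu_n=\mu_m$ if and only if
$\gcd(n,r)_P=\gcd(m,r)_P$. When $rn$ and $rm$ are even, $\nu_n=\nu_m$ if and
only if $\gcd(n,2r)_P=\gcd(m,2r)_P$. In particular, in each of the four models,
$(\cok A_n)_P$ converges in distribution if and only if no prime in $P$
divides $r$.
\end{theorem}

For example, the $2$-part of the Smith group of a uniform $4$-regular graph has
four limiting distributions. The table gives three of their values, as
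multiples of $\prod_{k\ge0}(1-2^{-2k-1})\approx0.4194$.
\[
\begin{array}{c|cccc}
V & n\text{ odd} & n\equiv2\bmod4 & n\equiv4\bmod8 & n\equiv0\bmod8\\ \hline
\Z/4 & 1&0&0&0\\
\Z/2\oplus\Z/16 & 0&1/4&1/2&0\\
\Z/2\oplus\Z/32 & 0&1/8&0&1/4
\end{array}
\]

The formulas also show that the elementary lower bound on the order of the
Smith group is attained, at finitely many primes, by a positive proportion of
graphs. Let $d_n=r\gcd(r,2n)$ in the undirected case with $n$ even, and
$d_n=r\gcd(r,n)$ otherwise.

\begin{corollary}\label{C:det}
Fix $r\ge3$. In each of the four models $d_n$ divides $\det A_n$, and for every
finite set $P$ of primes,
$\liminf_n\P(\text{no }p\in P\text{ divides }\det A_n/d_n)>0$.
\end{corollary}

Divisibility by $r\gcd(r,n)$ is due to Newman \cite{Ne}; see \cite{Fa} for
extremal results on $0$--$1$ matrices with constant line sums.

The method of \cite{NW} identifies a distribution from its moments, and this
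alone cannot prove Theorem~\ref{T:sym}. Indeed, for odd $r$ and $P=\{2\}$, the
distribution $\nu_n$ is supported on groups of even rank. By a result of Fulman,
Kaplan, Singhal and Warnaar \cite[Theorem 1.10]{FKSW}, it has the same moments
as a distribution from \cite{Me} that is supported on groups of odd rank.

We instead compare $A_n$ directly with a Haar random matrix $H_n$ with line sums
$r$. In Section~\ref{S:haar} we compute the distribution of $\cok H_n$ by
viewing the line sum condition as a size bias. In Section~\ref{S:ker} we show
that mixing forces the kernels of $A_n$ and $H_n$ modulo $N$ to be close in
total variation, as random subgroups of $(\Z/N)^n$. That argument adapts the test
functions of Heath-Brown \cite{HB} and Wood \cite{W17}, the use of rank parity
in \cite[Section 8]{Me}, and M\"obius inversion as in \cite{SW}.
Sections~\ref{S:perm} and~\ref{S:simple} verify mixing. Simple graphs need their
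own proof, because contiguity does not preserve limiting probabilities other
than $0$ and $1$. Section~\ref{S:sharp} proves Theorem~\ref{T:sharp} and
Corollary~\ref{C:det}.

\subsection{Notation}
We write $\cok M=\Z^n/M\Z^n$, and likewise over other rings. For an abelian
group $G$ we write $G_P=G\otimes\prod_{p\in P}\Z_p$, and $G[p]$ for the
$p$-torsion. For a module over $\widehat\Z=\prod_p\Z_p$, the symbol $G_P$ means
the product of its components at $p\in P$. For an integer $m$, $m_P$ is its
largest divisor with all prime factors in $P$. The all-ones vector is $\one$,
and a \emph{line} of a matrix is a row or column. A simple digraph has no loops
or repeated arcs, and it is $r$-regular if all in-degrees and out-degrees are
$r$. In the undirected case $rn$ is always even. Constants $C$ and implied
constants never depend on $n$.

\section{Haar matrices with line sums $r$}\label{S:haar}

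We treat the two cases together. In the directed case every square matrix is
\emph{admissible}. In the undirected case the admissible matrices are those of
the form $B+B^T$; over $\F_2$ these are the alternating matrices.

Let $\cL_n$ be the lattice of admissible $n\times n$ integer matrices with line
sums $0$, and let $\cM_n$ be the coset of those with line sums $r$. All our
adjacency matrices lie in $\cM_n$. Deleting the last row and column identifies
each of $\cL_n$ and $\cM_n$ with the set of admissible matrices $X$ of size
$n-1$. (In the undirected case the last diagonal entry is even because $rn$ is.)
Adding all other rows to the last row, and then all other columns to the last
column, transforms a matrix of $\cM_n$ into
\begin{equation}\label{E:block}
\begin{pmatrix}X&r\one\\ r\one^T&rn\end{pmatrix}.
\end{equation}
Let $H_n$ be the matrix over $\widehat\Z$ with line sums $r$ whose corner $X$ is
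a Haar random admissible matrix.

A uniform admissible $m\times m$ matrix over $\F_p$ kills a given subspace of
dimension $j$ with probability
\begin{equation}\label{E:kill}
p^{-jm},\qquad p^{-jm+\binom j2},\qquad\text{or}\qquad 2^{-jm+\binom{j+1}2}
\end{equation}
in the directed case, the undirected case with $p$ odd, and the undirected case
with $p=2$, respectively. There are at most $4p^{j(m-j)}$ such subspaces, so in
all cases
\begin{equation}\label{E:corank}
\P(\text{corank}\ge j)\le4p^{-j(j-1)/2}.
\end{equation}

\begin{proposition}\label{P:haar}
The conclusions of Theorems~\ref{T:dir} and~\ref{T:sym} hold for $A_n=H_n$.
\end{proposition}

\begin{proof}
The components of $H_n$ at different primes are independent, and both formulas
are multiplicative. So let $P=\{p\}$ and $\rho=r_P$. Let $Y$ be a Haar admissible
$n\times n$ matrix over $\Z_p$. It is almost surely nonsingular, and
$\Gamma=Y^{-1}\Z_p^n/\Z_p^n$ is isomorphic to $\cok Y$.

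\emph{Step 1: a weighted count.} We define a weight $f(Y)$ for which
\begin{equation}\label{E:weight}
\E\big(f(Y)1_{\Gamma\isom V}\big)=\mu_n(V)+o(1),\quad\text{respectively}\quad
\nu_n(V)+o(1).
\end{equation}
In the directed case take $f(Y)=\alpha_n(\Gamma)$. Then \eqref{E:weight} follows
from the limit
$\P(\Gamma\isom V)\to|\Aut(V)|^{-1}\prod_{k\ge1}(1-p^{-k})$ of \cite{FW}.

In the undirected case $\Gamma$ carries the nondegenerate form
$Q_Y(x)=\frac12x^TYx$. Let $f(Y)$ be $\rho$ times the number of $w\in\Gamma$ of
order $\rho$ with $Q_Y(w)=[n/(2r)]$. We use a version for quadratic forms of
the computation in \cite{CKLPW}. Fix a nondegenerate form $Q$ on
$V=\bigoplus_{i\le d}\Z/p^{\lambda_i}$, where $\lambda_i\ge1$, and let $g_i$ be
the standard generators. Fix an injection $\iota:V\to(\Q_p/\Z_p)^n$. After a
change of basis, $\iota(g_i)=p^{-\lambda_i}e_i$. Then $\iota$ is an isometry
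into $\Gamma$ exactly when, modulo $\Z_p$,
\[
\frac{Y_{ij}}{p^{\lambda_i}}\equiv0\ \ (i\le d<j),\qquad
\frac{Y_{ij}}{p^{\lambda_i+\lambda_j}}\equiv\langle g_i,g_j\rangle\ \ (i<j\le d),
\qquad \frac{Y_{ii}}{2p^{2\lambda_i}}\equiv Q(g_i)\ \ (i\le d).
\]
This has probability $|V|^{-(n-d)-(d-1)-2}=|V|^{-n-1}$, and it makes the first
$d$ rows and columns of $Y$ vanish modulo $p$. Since $Q$ is nondegenerate,
$\iota(V)$ is then a direct summand of $\Gamma$. So $\iota(V)=\Gamma$ exactly
when the remaining block of size $n-d$ is invertible modulo $p$. By \cite{Ma},
this has probability $\theta_{n-d}=\prod_{0\le k<(n-d)/2}(1-p^{-2k-1})$, except
that $\theta_{n-d}=0$ when $p=2$ and $n-d$ is odd.

There are $(1+o(1))|V|^n$ injections. Hence the expected number of bijective
isometries $(V,Q)\to(\Gamma,Q_Y)$ is $\theta_{n-d}/|V|+o(1)$. If $\Gamma\isom V$,
each of the $|\Aut(V)|$ isomorphisms $V\to\Gamma$ is an isometry for exactly
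one $Q$. Summing over the pairs $(Q,w)$ gives \eqref{E:weight}.

\emph{Step 2: the weight as a conditioning.} Let $\cE$ be the event that $Y$
has the form
\[
M(X,y,y',z)=\begin{pmatrix}X&ry\\ ry'^T&rn+\kappa r^2z\end{pmatrix},
\qquad y,y'\in\Z_p^{n-1},\ z\in\Z_p.
\]
Here $\kappa=1$ in the directed case, while $\kappa=2$ and $y'=y$ in the
undirected case. Its probability is $\rho^{-2n}$ or $\rho^{-n-1}$,
respectively. Given $\cE$, the parameters are independent and Haar.

In the undirected case, $\cE$ says that $e_n/r\in\Gamma$ and
$Q_Y(e_n/r)=[n/(2r)]$. In the directed case, the pairing $x'^TYx$ identifies
$\Gamma'=(Y^T)^{-1}\Z_p^n/\Z_p^n$ with the dual of $\Gamma$. Then $\cE$ says
that $e_n/r$ lies in both $\Gamma$ and $\Gamma'$, and pairs with itself to
$[n/r]$. The group $\mathrm{GL}_n(\Z_p)$ acts transitively on the
$(1+o(1))\rho^n$ elements of order $\rho$ in $(\Q_p/\Z_p)^n$. The law of $Y$ is
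invariant under $Y\mapsto g'^TYg$, with $g'=g$ in the undirected case. So for
every set $\mathcal S$ of isomorphism classes of groups,
\begin{equation}\label{E:bias}
\E\big(f(Y)1_{\Gamma\in\mathcal S}\big)=(1+o(1))\,\P(\Gamma\in\mathcal S\mid\cE).
\end{equation}

The laws of $\Gamma$ are tight. Indeed, \eqref{E:corank} controls the rank $k$
of $\Gamma$. The expected number of elements of order $p^e$ in $\Gamma$ is at
most $2$, so one exists with probability at most $2/(p^e-p^{e-1})$. Moreover
$f(Y)\le\rho^{2k+1}$ has bounded second moment. By \eqref{E:bias} and the
Cauchy--Schwarz inequality, the conditional laws of $\Gamma$ are tight too.
Since $\mu_n$ and $\nu_n$ depend only on $n$ modulo $2r$, they are
probability distributions.

\emph{Step 3: removing $z$.} By \eqref{E:block}, $(\cok H_n)_P$ has the law of
$\cok M(X,\one,\one,0)$. By a change of basis we may replace the two vectors
$\one$ by any $y,y'$ that are nonzero modulo $p$. At a cost of $o(1)$ in total
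variation we may therefore take them Haar.

Choose independent Haar vectors $u,u'\in\Z_p^{n-1}$, with $u'=u$ in the
undirected case. Add the other columns to the last column with coefficients
$ru$, and the other rows to the last row with coefficients $ru'$. The result is
$M(X,\tilde y,\tilde y',z)$, where
\[
\tilde y=y+Xu,\qquad \tilde y'=y'+X^Tu',\qquad
\kappa z=u'^T\tilde y+\tilde y'^Tu-u'^TXu.
\]
The triple $(X,\tilde y,\tilde y')$ is Haar and independent of $(u,u')$. In both
cases $z$ is $u'^T\tilde y$ plus terms not involving $\tilde y$. Let $\omega$ be
a nontrivial complex character of $\Z/p^e$. Taking two independent copies
$(u_1,u_1')$ and $(u_2,u_2')$, and averaging first over $\tilde y$, we get
\[
\E\big|\E(\omega(z)\mid X,\tilde y,\tilde y')\big|^2
\le\P(u_1'\equiv u_2'\bmod p)=p^{1-n}.
\]
Thus, for fixed $e$ and up to $o(1)$ in total variation, $z$ is uniform modulo
$p^e$ and independent of $(X,\tilde y,\tilde y')$. If $p^{e-1}V=0$, whether a
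matrix over $\Z_p$ has cokernel $V$ depends only on its reduction modulo $p^e$.
Hence $\P((\cok H_n)_P\isom V)=\P(\Gamma\isom V\mid\cE)+o(1)$, and
\eqref{E:weight} and \eqref{E:bias} finish the proof.
\end{proof}

\section{From mixing to kernels}\label{S:ker}

Call a sequence of random matrices $A_n\in\cM_n$ \emph{mixing} if, for every
finite abelian group $V$,
\[
\sum_{q\in V^n}|\P(A_nq=0)-\P(H_nq=0)|\to0.
\]
Fix a positive integer $N$, and let $K(M)\subset(\Z/N)^n$ be the kernel of $M$
modulo $N$.

\begin{theorem}\label{T:ker}
If $A_n$ is mixing, the total variation distance between the random subgroups
$K(A_n)$ and $K(H_n)$ tends to $0$.
\end{theorem}

For a subgroup $T\subset K(M)$ and a prime $p\mid N$, put
$m_p=\dim K(M)[p]/T[p]$. Let $I_T(M)$ be the indicator that $T\subset K(M)$ and
every $m_p$ is $0$. Call $T$ \emph{possible} if $I_T(M_0)=1$ for some
$M_0\in\cM_n$. Put $s_p=2$ if $p=2$ in the undirected case, and $s_p=1$
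otherwise. An alternating matrix has even rank. So if $T$ is possible, then
$s_p\mid m_p$ for every $M\in\cM_n$ with $T\subset K(M)$.

\begin{lemma}\label{L:tail}
Let $T$ be possible. Given $T\subset K(H_n)$, the $m_p$ are independent, and
the probability that $m_p\ge j$ is at most $4p\cdot p^{-j(j+1)/2}$ if $s_p=1$,
and at most $4\cdot2^{-j(j-1)/2}$ if $s_p=2$.
\end{lemma}

\begin{proof}
The Chinese remainder theorem gives independence and reduces us to $N=p^e$.
Choose $M_0$ with $I_T(M_0)=1$. Under the conditioning, $H_n\equiv M_0+B$, where
$B$ is uniform among the admissible matrices modulo $N$ that kill
$T'=T+\langle\one\rangle$ and satisfy $\one^TB=0$. Identify $(\Z/N)^n[p]$ with
$\F_p^n$, and use bars for reduction modulo $p$. Put $U=T[p]=\ker\bar M_0$ and
$U'=T'[p]$.

There is a basis $u_1,\dots,u_n$ with
$T'=\bigoplus_{i\le t}\langle p^{e-\lambda_i}u_i\rangle$ and $\lambda_i\ge1$.
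Killing $T'$ means that $Bu_i\equiv0\bmod p^{\lambda_i}$ for $i\le t$. It follows
that $\bar B$ is uniform among the admissible matrices over $\F_p$ that kill $U'$
and satisfy $\one^T\bar B=0$, since each of these has a lift $B$ as above with
$Bu_i=0$ for $i\le t$.

If $m_p\ge j$, then $\bar M_0+\bar B$ kills a $j$-dimensional subspace $W$ of
$\F_p^n/U$. On $U'/U$ the map $\bar B$ vanishes and $\bar M_0$ is injective, so
$W$ embeds in $\F_p^n/U'$. In the directed case there are at most $4p^{j(n-j)}$
choices of $W$, and each is killed with probability at most $p^{-j(n-1)}$. The
product is $4p^{j-j^2}\le4p\cdot p^{-j(j+1)/2}$.

In the undirected case $W$ must also be orthogonal to $U'/U$ under the
nondegenerate form $\bar M_0$ on $\F_p^n/U$. So $W$ lies in a fixed space of
dimension $m=n-\dim U'$, which leaves at most $4p^{j(m-j)}$ choices. The form
$\bar B$ is a uniform admissible form on the $m$-dimensional space $\F_p^n/U'$.
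Its restriction $\bar B|_W$ is a linear function of $\bar B$, so it takes any
given value with probability at most that in \eqref{E:kill}. Multiplying gives
the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ker}]
A list of $k$ generators of a subgroup $T$ is an element of $V^n$ with
$V=(\Z/N)^k$. So mixing implies that, for every fixed $b$,
\begin{equation}\label{E:sub}
\sum_{|T|\le b}|\P(T\subset K(A_n))-\P(T\subset K(H_n))|\to0.
\end{equation}
Modulo $p$, the corank of $H_n$ exceeds that of $X$ by at most $1$. By
\eqref{E:corank}, each moment of $|K(H_n)|$ is bounded. Hence so is
$\sum_{|T|\le b}\P(T\subset K(H_n))$.

Fix $J\ge1$. With $s=s_p$, define two polynomials in $p^m$ by
\[
\phi_p(m)=\prod_{i=1}^J\frac{1-p^{m-si}}{1-p^{-si}},\qquad
\psi_p(m)=(-1)^J\phi_p(m)\frac{p^m-1}{p^{s(J+1)}-1}.
\]
For $m=sl$ with $l\ge0$ an integer, we have $|\phi_p(m)-1_{m=0}|\le\psi_p(m)$.
Also $\psi_p(sl)=0$ for $l\le J$, while for $l>J$,
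\[
\psi_p(sl)\le8\prod_{i=1}^{J+1}p^{s(l-i)}\le8p^{sl(l-1)/2}.
\]
By Lemma~\ref{L:tail}, the value $m_p=sl$ contributes $O(p^{-l})$ to
$\E(\psi_p(m_p)\mid T\subset K(H_n))$. So this expectation is $O(2^{-J})$,
uniformly in $n$ and in possible $T$. For possible $T$, put
\[
\Phi_T(M)=1_{T\subset K(M)}\prod_{p\mid N}\phi_p(m_p),\qquad
\Psi_T(M)=1_{T\subset K(M)}\Big(\prod_{p\mid N}(1+\psi_p(m_p))-1\Big).
\]
Then $|I_T-\Phi_T|\le\Psi_T$ on $\cM_n$, and
$\E\Psi_T(H_n)=O(2^{-J})\P(T\subset K(H_n))$.

A polynomial in $p^m$ is a linear combination of Gaussian binomial coefficients
$\binom mj_p$. The product $1_{T\subset K(M)}\prod_p\binom{m_p}{j_p}_p$ counts
the subgroups of $K(M)$ of the form $T'=T+\sum_pW_p$, where
$T[p]\subset W_p\subset(\Z/N)^n[p]$ and $\dim W_p/T[p]=j_p$. So $\Phi_T$ and
$\Psi_T$ are linear combinations of the indicators $1_{T'\subset K(M)}$ with
$T'\supset T$. The indices $[T':T]$ and the coefficients are bounded in terms of
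$J$ and $N$. A group $T'$ of bounded order has boundedly many subgroups $T$.
Therefore \eqref{E:sub} gives
\[
\sum_{|T|\le b}|\E I_T(A_n)-\E I_T(H_n)|
\le o(1)+2\sum_{\substack{|T|\le b\\ T\text{ possible}}}\E\Psi_T(H_n)
\le o(1)+O(2^{-J}),
\]
as $I_T$ vanishes when $T$ is not possible. Since $J$ is arbitrary, the left
side tends to $0$ for every $b$.

Finally, $I_T(M)=\sum_{T'}1_{K(M)=T'}$, summed over the $T'\supset T$ with
$T'[p]=T[p]$ for all $p$. If $|T|\le b$, these groups have order at most
$N^{\log_2b}$. M\"obius inversion expresses $1_{K(M)=T}$ as a combination of the
corresponding $I_{T'}(M)$, with coefficients bounded in terms of $N$ and $b$.
Again each $T'$ arises from boundedly many $T$. Thus
\[
\sum_{|T|\le b}|\P(K(A_n)=T)-\P(K(H_n)=T)|\to0,
\]
and the theorem follows because $|K(H_n)|$ is tight.
\end{proof}

The Smith normal form shows that $K(M)\isom\cok M\otimes\Z/N$. For a finite
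abelian $P$-group $V$ and $N=|V|\prod_{p\in P}p$, this group is isomorphic to $V$
if and only if $(\cok M)_P$ is. With Proposition~\ref{P:haar} we obtain the
following.

\begin{corollary}\label{C:mix}
The conclusions of Theorems~\ref{T:dir} and~\ref{T:sym} hold for every mixing
sequence, in the directed and undirected case respectively.
\end{corollary}

\section{Permutations and matchings: proof of Theorems~\ref{T:dir}
and~\ref{T:sym} for $D_n$ and $C_n$}\label{S:perm}

Call $q\in V^n$ \emph{full} if its entries do not lie in a coset of a proper
subgroup. To prove mixing it suffices to show that, for every finite abelian
group $V$ and every $c\in V$,
\begin{equation}\label{E:full}
\sum_{q\in V^n\text{ full}}|\P(A_nq=c\one)-\P(H_nq=c\one)|\to0.
\end{equation}
Indeed, if the smallest coset containing the entries of $q$ is $\gamma+W$, then
$q'=q-\gamma\one$ is full in $W^n$. For $M\in\cM_n$, the equation $Mq=0$ becomes
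$Mq'=-r\gamma\one$, which is impossible unless $r\gamma\in W$.

Let $I_2(V)\subset V\otimes V$ be generated by the elements
$a\otimes b+b\otimes a$. Let $R(q)$ be the set of $s\in V^n$ such that
$\sum s_i=r\sum q_i$ and, in the undirected case, $\sum q_i\otimes s_i\in I_2(V)$.
Then $Mq\in R(q)$ for all $M\in\cM_n$. For $A_n=D_n$ or $C_n$, the terms with $q$
full in \cite[Theorems 1.5 and 1.6]{Me} give
\[
\sum_{q\text{ full}}\ \max_{s\in R(q)}\big|\P(A_nq=s)-|R(q)|^{-1}\big|\to0.
\]
So the next lemma proves \eqref{E:full}, and hence the theorems, for these two
models.

\begin{lemma}\label{L:unif}
If $q$ is full, then $H_nq$ is uniform on $R(q)$.
\end{lemma}

\begin{proof}
The vector $H_nq$ is uniform on a coset of $\cL_nq$. We must show that $\cL_nq$
contains every $s$ with $\sum s_i=0$ and, in the undirected case,
$\sum q_i\otimes s_i\in I_2(V)$. Subtracting $q_n\one$ from $q$ changes none of
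this, so assume $q_n=0$. Then $q$ defines a surjection from $F=\Z^{n-1}$ to $V$,
say with kernel $F_0$. We need an admissible $X\in F\otimes F$ with
$(1\otimes q)X=\sum_{i<n}e_i\otimes s_i$.

By surjectivity this equation has a solution $X_0$, which settles the directed
case. In the undirected case $(q\otimes q)X_0\in I_2(V)$, so
\[
X_0\in I_2(F)+F_0\otimes F+F\otimes F_0=I_2(F)+F\otimes F_0.
\]
As $1\otimes q$ kills $F\otimes F_0$, there is a solution in $I_2(F)$, which is
the set of admissible matrices.
\end{proof}

\section{Simple graphs: completion of the proof of Theorems~\ref{T:dir}
and~\ref{T:sym}}\label{S:simple}

We use the configuration model; see \cite{Wo}. Each vertex has $r$
\emph{ports}. In the undirected case the ports are joined by a uniform perfect
matching. In the directed case each vertex also has $r$ \emph{inlets}, and ports
are joined to inlets by a uniform bijection. Let $A\in\cM_n$ be the adjacency
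matrix, in which an undirected loop counts twice. Conditioned on being simple,
the graph is uniform.

Let $\cG_\epsilon$ be the event that the graph is simple and that, for every
nonempty set $S$ of at most $\epsilon n$ vertices, some vertex has exactly one
(out-)neighbor in $S$. We will prove \eqref{E:full} conditionally on
$\cG_\epsilon$. The division into a local limit estimate and a large deviation
estimate follows Huang \cite{Hu}, who treated $V=\F_p$. The entropy comparison is
that of Backhausz and Szegedy \cite{BS}. It is also combined with a unique
neighbor condition in \cite{Lei}.

Fix $V$ and $c\in V$, and put $v=|V|$. Given $q\in V^n$, call $q_i$ the
\emph{value} of vertex $i$, and let $n_a$ be the number of vertices of value $a$.
The \emph{label} of a port is the value of the vertex to which it is joined.
Thus $Aq=c\one$ says that the labels at each vertex sum to $c$. Put
\[
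Z_{ab}(M)=\sum_{q_i=a,\ q_j=b}M_{ij},\qquad Z=Z(A),\qquad
\Delta=\max_{a,b}|Z_{ab}-rn/v^2|.
\]
The table $Z$ is admissible and has line sums $rn_a$. Call it \emph{compatible}
if $\sum_bZ_{ab}\,b=n_ac$ for all $a$. This is necessary for $Aq=c\one$. A given
labelling of the ports with table $Z$ has probability
\begin{equation}\label{E:label}
\frac{\prod_b(rn_b)!}{(rn)!}\qquad\text{or}\qquad
\frac{\prod_{a<b}Z_{ab}!\prod_a(Z_{aa}-1)!!}{(rn-1)!!}
\end{equation}
in the directed or undirected case, where $<$ is any ordering of $V$. In
particular, the labelling is uniform given $Z$.

If $q$ is uniform in $V^n$ and independent of $A$, then
$\E Z_{ab}=rn/v^2+O(1)$. Changing one value or switching two edges changes $Z$ by
$O(1)$. So, for uniform $q$, Azuma's inequality gives
\begin{equation}\label{E:azuma}
\P(\Delta>t\sqrt n)\le Ce^{-t^2/C}\qquad(t\ge0).
\end{equation}

\begin{lemma}\label{L:local}
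For fixed $L$, uniformly over $q$ and compatible $Z$ with $\Delta\le L\sqrt n$,
\[
\P(Aq=c\one\mid Z)=(1+o(1))v^{v-n}.
\]
There is also $\delta_0>0$ such that
$\P(Aq=c\one\mid Z)\le Cv^{-n}e^{C\Delta^3/n^2}$ whenever $\Delta\le\delta_0n$.
\end{lemma}

\begin{proof}
Given $Z$, the labellings of the $v$ value classes are independent. Consider the
class $a$, and put $m=n_a$ and $z=(Z_{ab})_b$. Draw $rm$ independent labels from a
positive distribution $\pi$ on $V$. Given that their counts are $z$, their
arrangement is uniform. So the factor contributed by this class is
\begin{equation}\label{E:bayes}
\pi^{*r}(c)^m\,
\frac{\P_\pi(\text{counts}=z\mid\text{all $m$ sums equal }c)}
{\P_\pi(\text{counts}=z)}.
\end{equation}

First take $\pi$ uniform. Let $\xi\in\Z^V$ be the count vector of a uniform
$r$-tuple, and $\xi_c$ that of a uniform $r$-tuple with sum $c$. Since $r\ge3$,
any two entries of the latter tuple are independent and uniform. So $\xi$ and
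$\xi_c$ have the same mean and covariance. The differences of values of $\xi$
generate $\Lambda=\{x:\sum x_b=0\}$. Those of $\xi_c$ lie in the sublattice
$\Lambda_0=\{x\in\Lambda:\sum x_bb=0\}$, of index $v$, and they include every
$e_a+e_b-e_{a+b}-e_0$. Modulo these vectors, $a\mapsto e_a-e_0$ is a homomorphism
from $V$ onto the quotient of $\Lambda$. Hence they generate $\Lambda_0$.

We apply the local central limit theorem \cite[Section 7]{Sp} to the sum of $m$
copies of $\xi$ or $\xi_c$. On the appropriate lattice coset, each point
probability is the Gaussian density times the covolume of the lattice, with a
uniform error $o(m^{-(v-1)/2})$. So the ratio in \eqref{E:bayes} is $v+o(1)$, and
the first claim follows.

For the second claim take $\pi=z/(rm)$, which is within $O(\Delta/n)$ of uniform.
Fourier inversion gives $\pi^{*r}(c)\le v^{-1}(1+O(\Delta^3/n^3))$. By Stirling's
formula the denominator in \eqref{E:bayes} is at least $m^{-(v-1)/2}/C$. The
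conditional law of one count vector dominates a fixed multiple of the law of
$\xi_c$. So, outside an exponentially unlikely event, a fixed proportion of the
$m$ summands can be taken to be copies of $\xi_c$. The numerator is therefore
$O(m^{-(v-1)/2})$.
\end{proof}

Put $\lambda=r+(r-1)^2/2$ in the directed case and $\lambda=(r^2-1)/4$ in the
undirected case.

\begin{lemma}\label{L:simple}
Fix $L$, and fix $\epsilon>0$ small in terms of $r$ and $V$. Condition on $Z$ and
on $Aq=c\one$. Uniformly over $q$ and compatible $Z$ with $\Delta\le L\sqrt n$,
the probabilities of simplicity and of $\cG_\epsilon$ both tend to $e^{-\lambda}$.
\end{lemma}

\begin{proof}
The labelling consists of independent uniform tuples with sum $c$, conditioned
on having table $Z$. By the previous proof, that condition has probability at
least $n^{-C}$. By Hoeffding's inequality, the following therefore holds with
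probability $1-o(1)$. For all $a,b,b'$, the number of ordered pairs of distinct
ports with labels $b,b'$ at a common vertex of value $a$ is
$r(r-1)n/v^3+O(n^{2/3})$. Fix such a labelling.

The edges now form independent uniform matchings. In the directed case these
join the ports with label $b$ to the inlets at vertices of value $b$. In the
undirected case they join the ports with value and label $(a,b)$ to those with
$(b,a)$. For fixed $k$, any $k$ disjoint permitted joins all occur with
probability asymptotic to $(v/rn)^k$ or $(v^2/rn)^k$, respectively. For
$k\le n/C$ the probability is at most $(C/n)^k$.

In the directed case, the expected numbers of loops and of double edges are thus
asymptotic to
\[
\frac{rn}{v}\cdot r\cdot\frac v{rn}=r,\qquad
\frac{r(r-1)n}{2v}\cdot\frac{r(r-1)n}{v}\cdot\Big(\frac v{rn}\Big)^2
=\frac{(r-1)^2}2.
\]
In the undirected case they are asymptotic to
\[
\frac{r(r-1)n}{2v^2}\cdot\frac{v^2}{rn}=\frac{r-1}2,\qquad
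\frac{v^2}4\Big(\frac{r(r-1)n}{v^3}\Big)^2\Big(\frac{v^2}{rn}\Big)^2
=\frac{(r-1)^2}4.
\]
The same count applies to vertex-disjoint tuples of loops and double edges. Any
other tuple of distinct ones has more edges than vertices, and these contribute
$O(1/n)$ to a joint factorial moment. So the two counts converge to independent
Poisson variables, and the probability of simplicity tends to $e^{-\lambda}$.

Suppose the graph is simple, but $\cG_\epsilon$ fails for a set $S$ of size $k$.
In the directed case, the $rk$ arcs ending in $S$ cover at most $k+rk/2$
vertices. In the undirected case, if $k'$ edges leave $S$, the $(rk+k')/2$ edges
meeting $S$ cover at most $k+k'/2$ vertices. Either way, some $t\le(r+1)k$
vertices span at least $t+k/2\ge(1+\eta)t$ edges, where $\eta=1/(2r+2)$. With
$l=\lceil(1+\eta)t\rceil$, the probability of this is at most
\[
\sum_{1\le t\le(r+1)\epsilon n}\binom nt\binom{r^2t^2}{l}\Big(\frac Cn\Big)^l
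\le\sum_{1\le t\le(r+1)\epsilon n}\big(C'(t/n)^\eta\big)^t=o(1).\qedhere
\]
\end{proof}

Taking $V=0$ shows that $\P(\cG_\epsilon)\to e^{-\lambda}$ and
$\P(\cG_\epsilon\mid\text{simple})\to1$ for small $\epsilon$.

\begin{lemma}\label{L:dev}
For every $\epsilon>0$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}
\sum_{q\text{ full}}\P(Aq=c\one,\ \cG_\epsilon,\ \Delta>L\sqrt n)=0.
\]
\end{lemma}

\begin{proof}
Given $q$ and a labelling with all sums $c$, let $\tau$ be the law of the value
and labels $(x_0,x_1,\dots,x_r)$ at a uniform vertex. Then $\sigma=Z/(rn)$ is the
average of the laws of the pairs $(x_0,x_j)$, and both its marginals equal the
law $\pi$ of $x_0$. Write $h$ for entropy. At most $e^{nh(\tau)}$ choices of $q$
and labelling give $\tau$. By Stirling's formula, and since
$h(\sigma)\le2h(\pi)$, both expressions in \eqref{E:label} are at most
$n^Ce^{-rnh(\sigma)/2}$. So $\tau$ contributes at most
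$n^C\exp(n(h(\tau)-\frac r2h(\sigma)))$, and there are only polynomially many
$\tau$.

Any $r-1$ labels determine the remaining one. Hence
$h(\tau)\le h(\pi)+\sum_{j\ne0,k}h(x_j\mid x_0)$ for each $k\ge1$. Averaging over
$k$ and using concavity, we get
\[
h(\tau)-\tfrac r2h(\sigma)
\le h(\pi)+(r-1)(h(\sigma)-h(\pi))-\tfrac r2h(\sigma)
=(\tfrac r2-1)(h(\sigma)-2h(\pi))\le0.
\]
This holds for every law $\tau$ with $x_1+\dots+x_r=c$ for which the marginals of
$\sigma$ agree. If equality holds throughout, then every $(x_0,x_j)$ has law
$\pi\otimes\pi$, and $x_1,\dots,x_{r-1}$ are independent. In that case
\[
h(\pi)=h(x_r)=h(x_1+\dots+x_{r-1})\ge h(x_1+x_2)\ge h(x_1+x_2\mid x_2)=h(\pi).
\]
So $x_1+x_2$ is independent of $x_2$. Thus $\pi$ is invariant under differences
of points of its support, and is uniform on a coset.

By compactness, for any fixed $\delta>0$ the terms of our sum have exponentially
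small total, except for those in which $\sigma$ is within $\delta$, in the
$\ell^1$ norm, of the uniform law on $(\gamma+W)^2$ for some coset $\gamma+W$.
Take $\delta<\min(\epsilon,1/r,\delta_0/r)$.

Suppose $W\ne V$. As $q$ is full, the set $S=\{i:q_i\notin\gamma+W\}$ is nonempty,
and $|S|\le\delta n$. Some vertex has no (out-)neighbor in $S$, so
$c\equiv r\gamma\bmod W$. But then no vertex has exactly one (out-)neighbor in
$S$, and $\cG_\epsilon$ fails.

If $W=V$, then $\Delta\le r\delta n$. By Lemma~\ref{L:local}, these terms total
at most $C\,\E(e^{Cr\delta\Delta^2/n}1_{\Delta>L\sqrt n})$, where $q$ is uniform.
For $\delta$ small enough, \eqref{E:azuma} shows that this tends to $0$ as
$L\to\infty$, uniformly in $n$.
\end{proof}

\begin{lemma}\label{L:equi}
We have $\sum_{q\text{ full}}
\big|v^{v-n}\P(Z\text{ is compatible})-\P(H_nq=c\one)\big|\to0$.
\end{lemma}

\begin{proof}
The set $R(q)$ is a coset of bounded index in $V^n$, so each term is $O(v^{-n})$
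by Lemma~\ref{L:unif}. By \eqref{E:azuma}, after discarding $o(v^n)$ vectors $q$
we may assume that $\P(\Delta>n^{2/3})=o(1)$ uniformly. In particular all $n_a$
are positive.

By \eqref{E:label}, the law of $Z$ on the nonnegative points of a coset of
$\cL_v$ is proportional to $\prod_{a,b}(Z_{ab}!)^{-1}$ in the directed case, and
to $\prod_{a<b}(Z_{ab}!)^{-1}\prod_a(Z_{aa}!!)^{-1}$ in the undirected case. If
$\Delta\le n^{2/3}$, adding a fixed element of $\cL_v$ multiplies this weight by
$1+o(1)$, because the entries of that element sum to $0$. So $Z$ is
asymptotically uniform on its coset modulo $v\cL_v$. The table $Z(H_n)$ is
exactly uniform there, since $M\mapsto Z(M)$ maps $\cL_n$ onto $\cL_v$. Hence the
probabilities that $Z$ and $Z(H_n)$ are compatible differ by $o(1)$.

Whether $s\in R(q)$ depends only on the $v$ sums $\sum_{q_i=a}s_i$. Given these
sums, $H_nq$ is therefore uniform on $v^{n-v}$ vectors. The sums are $(n_ac)_a$
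exactly when $Z(H_n)$ is compatible. So
$\P(H_nq=c\one)=v^{v-n}\P(Z(H_n)\text{ is compatible})$.
\end{proof}

We can now finish. By Lemmas~\ref{L:local} and~\ref{L:simple}, uniformly in $q$,
\[
\P(Aq=c\one,\ \cG_\epsilon,\ \Delta\le L\sqrt n)
=(e^{-\lambda}+o(1))\,v^{v-n}\,\P(Z\text{ is compatible},\ \Delta\le L\sqrt n).
\]
Lemma~\ref{L:dev} and \eqref{E:azuma} allow us to drop the condition on $\Delta$
from both sides: the error, summed over full $q$, tends to $0$ as $n\to\infty$
and then $L\to\infty$. Divide by $\P(\cG_\epsilon)$ and apply Lemma~\ref{L:equi}.
This gives \eqref{E:full} for $A$ conditioned on $\cG_\epsilon$, for every
sufficiently small fixed $\epsilon$.

There are only countably many pairs $(V,c)$. So if $\epsilon_n\to0$ slowly
enough, then $A$ conditioned on $\cG_{\epsilon_n}$ is mixing, and
$\P(\cG_{\epsilon_n}\mid\text{simple})\to1$. Corollary~\ref{C:mix} now proves
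Theorems~\ref{T:dir} and~\ref{T:sym} for the uniform models.\qed

\section{Distinct limits: proof of Theorem~\ref{T:sharp} and
Corollary~\ref{C:det}}\label{S:sharp}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
Elements of $\T_P$ of the same order differ by a unit of $\prod_{p\in P}\Z_p$.
Scaling $\chi$ or $Q$ by this unit shows that $\mu_n$ depends only on
$\gcd(n,r)_P$, and $\nu_n$ only on $\gcd(n,2r)_P$. For the converse we may take
$P=\{p\}$. Write $r_P=p^a$ and $n_P=p^b$.

Suppose first that we are in the directed case or that $p$ is odd. On $\Z/p^k$
with $k\ge a$, the values $\chi(w)$ or $Q(w)$ that occur, with $w$ and $\chi$ of
order $p^a$, are exactly the elements of order $p^{\max(2a-k,0)}$. The prescribed
value has order $p^{a-\min(a,b)}$. So the smallest cyclic group of positive
probability has order $p^{a+\min(a,b)}$, and this determines the gcd.

Now take $p=2$ in the undirected case. If $a=0$, then $n$ is even and there is
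nothing to prove, so let $a\ge1$. The parity of the rank determines that of $n$.
It remains to recover, for even $n$, the order $2^j$ of $[n/(2r)]$, where
$0\le j\le a$.

For $0\le i\le a$, put $k=2a+1-i\ge2$ and $V_i=\Z/2\oplus\Z/2^k$. Let $g$ generate
the second factor. For a nondegenerate form, $\langle g,g\rangle$ has order $2^k$,
since otherwise $2^{k-1}g$ would be orthogonal to all of $V_i$. So
$\langle g\rangle$ splits off, and up to isometry the nondegenerate forms are
\[
Q(x,y)=\pm\frac{x^2}4+\frac{uy^2}{2^{k+1}},\qquad u\text{ odd}.
\]
Their values on elements of order $2^a$ are $t$ and $t\pm\frac14$, where $t$ runs
over the elements of order $2^i$. (If $a=1$, the further element $(1,0)$ gives
$\pm\frac14$, which is already in this list.) Hence $\nu_n(V_i)>0$ exactly when
$i=j$, or $\{i,j\}$ is $\{0,2\}$ or $\{1,2\}$. The set of such $i$ determines $j$.

Finally, the relevant gcd is constant on the permitted $n$ when no prime of $P$
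divides $r$. Otherwise it takes different values on $n\equiv0$ and $n\equiv1$
modulo $r$ in the directed case, and on $n\equiv0$ and $n\equiv2$ modulo $2r$ in
the undirected case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:det}]
By \eqref{E:block},
$\det A_n=rn\det X-r^2\one^T\operatorname{adj}(X)\one$. In the undirected case
with $n$ even, $X$ has odd size and is alternating modulo $2$, so $\det X$ is
even. This proves $d_n\mid\det A_n$.

There are finitely many limiting distributions, and they are products over
primes. So it suffices to give, for $P=\{p\}$, a group of order $(d_n)_P$ that has
positive probability. In the directed case, or for odd $p$, take the cyclic group
found above. For $p=2$ in the undirected case, take the trivial group if $a=0$.
If $a\ge1$, take $\Z/2^a$ with $Q(x)=ux^2/2^{a+1}$ when $b=0$, and take
$V_{a+1-b}=\Z/2\oplus\Z/2^{a+b}$ when $1\le b<a$. When $b\ge a$, take $(\Z/2^a)^2$
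with $Q(x,y)=xy/2^a$ and a suitable $w=(1,y)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} \'A. Backhausz and B. Szegedy, On large-girth regular graphs and
random processes on trees, \emph{Random Structures Algorithms} 53 (2018).

\bibitem{CKLPW} J. Clancy, N. Kaplan, T. Leake, S. Payne and M. M. Wood, On a
Cohen--Lenstra heuristic for Jacobians of random graphs, \emph{J. Algebraic
Combin.} 42 (2015).

\bibitem{Fa} S. M. Fallat, \emph{Maximum determinant of $(0,1)$ matrices with
constant line sums}, M.Sc. thesis, University of Victoria, 1996.

\bibitem{FW} E. Friedman and L. C. Washington, On the distribution of divisor
class groups of curves over a finite field, in \emph{Th\'eorie des nombres
(Quebec, 1987)}, de Gruyter, 1989.

\bibitem{FKSW} J. Fulman, N. Kaplan, D. Singhal and S. O. Warnaar, Sandpile
groups of random bipartite graphs and families of distributions with the same
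moments, arXiv:2607.08607.

\bibitem{HB} D. R. Heath-Brown, The size of Selmer groups for the congruent
number problem, II, \emph{Invent. Math.} 118 (1994).

\bibitem{Hu} J. Huang, Invertibility of adjacency matrices for random
$d$-regular graphs, \emph{Duke Math. J.} 170 (2021).

\bibitem{Lei} Y. Lei, Singularity of random regular graphs, arXiv:2612.20674.

\bibitem{Ma} J. MacWilliams, Orthogonal matrices over finite fields,
\emph{Amer. Math. Monthly} 76 (1969).

\bibitem{Me} A. M\'esz\'aros, The distribution of sandpile groups of random
regular graphs, \emph{Trans. Amer. Math. Soc.} 373 (2020).

\bibitem{Ne} M. Newman, Combinatorial matrices with small determinants,
\emph{Canad. J. Math.} 30 (1978).

\bibitem{NW} H. H. Nguyen and M. M. Wood, Cokernels of adjacency matrices of
random $r$-regular graphs, arXiv:1806.10068.

\bibitem{SW} W. Sawin and M. M. Wood, The moment problem for random objects in a
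category, arXiv:2210.06279.

\bibitem{Sp} F. Spitzer, \emph{Principles of Random Walk}, 2nd ed., Springer,
1976.

\bibitem{W17} M. M. Wood, The distribution of sandpile groups of random graphs,
\emph{J. Amer. Math. Soc.} 30 (2017).

\bibitem{W19} M. M. Wood, Random integral matrices and the Cohen--Lenstra
heuristics, \emph{Amer. J. Math.} 141 (2019).

\bibitem{Wo} N. C. Wormald, Models of random regular graphs, in \emph{Surveys in
Combinatorics, 1999}, Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
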